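# Synthetic Data for Nonlinear Censored Regression: Covariate-Dependent Censoring without Truncation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study least squares with synthetic data in a nonlinear regression model whose positive response is randomly right-censored. The Kaplan–Meier weights are embedded in a family of product-limit weights indexed by a fixed kernel with polynomial covering numbers. Censoring is continuous and independent of the response given the covariates. Its hazard ratios are bounded, and its hazard lies, up to additive constants, in a ball of the Hilbert space of the kernel. For smoothly parametrized regression functions we obtain an i.i.d. representation of the estimator. No truncation is used, and the probability of being uncensored may tend to zero. If the hazards stay in a trace-class ellipsoid, as with independent or proportional hazards censoring, the second moment required for a known censoring law is enough. Otherwise a second moment with a logarithmic factor of exponent above one suffices, and an exponent below one does not. The zero kernel gives the theorem of Delecroix, Lopez and Patilea without their additional tail condition. A kernel with a dense Hilbert space gives an asymptotic covariance no larger than theirs.

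**Key words:** asymptotic normality, covariate-dependent censoring, nonlinear regression, product-limit weights, reproducing kernel, synthetic data.

**MSC:** 62N02, 62J02, 62F12

## 1 Introduction

Let a positive response $Y$ and a covariate $X$ satisfy

$$E[Y\mid X]=f(\theta_0,X),\qquad \theta_0\in\Theta\subset\mathbb R^p,$$

with $f$ known. The data are $n$ independent copies of $(X,T,\delta)$, where $T=Y\wedge C$, $\delta=\mathbf 1_{\{Y\le C\}}$ and $C$ is a censoring time. The synthetic data method turns $(T,\delta)$ into a variable with the right conditional mean and then applies ordinary least squares. The two classical transformations are those of Koul, Susarla and Van Ryzin (1981), abbreviated KSV, and of Leurgans (1987). Fan and Gijbels (1994) considered their linear combinations. For the asymptotic theory, developed first for linear models, see Zhou (1992) and Lai, Ying and Zheng (1995).

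Delecroix, Lopez and Patilea (2006), hereafter DLP, treated this class in nonlinear models. Their Theorem 4 is an i.i.d. representation of the estimator. It requires $C$ to be independent of $(X,Y)$, or, for the KSV transformation, the conditions of Stute (1996). Besides second moments of the synthetic responses, it requires

$$E\big[Y\{1-H(Y)\}^{-1/2-\varepsilon}\big]<\infty\quad\text{for some }\varepsilon>0,\tag{1.1}$$

where $H$ is the distribution function of $T$.

Each restriction has been relaxed separately. For Kaplan–Meier integrals without covariates, Yang (1994) and Akritas (2000) obtain asymptotic normality from a second moment. Heuchenne and Van Keilegom (2007) let censoring depend on one covariate in a location-scale model. Lopez (2011) and Lopez, Patilea and Van Keilegom (2013) let it depend on a scalar index. The representation used in the latter paper concerns integrands that vanish beyond a fixed point, and the target becomes a truncated regression function. Augmented weighting (Robins and Rotnitzky, 1992; Rubin and van der Laan, 2007) accommodates several covariates by estimating the conditional laws of both $Y$ and $C$. Its nonparametric theory, as in Westling et al. (2024), works on a fixed horizon where the probability of remaining uncensored is bounded below.

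A regression mean depends on the whole right tail, where this probability typically tends to zero. Our purpose is to remove both restrictions of DLP together, on the whole time axis. We assume that the censoring hazard has bounded ratios and is regular in $x$, as measured by a reproducing kernel. The law of $(X,Y)$ needs no density and no smoothness in $x$. In this setting we prove three things.

- The DLP representation extends to covariate-dependent censoring (Theorem 4). Under an ellipsoid condition on the hazards, which covers independent and proportional hazards censoring, it needs only the second moment used when the censoring law is known.
- Without the ellipsoid condition, a logarithmic factor of exponent $\kappa>1$ in the KSV second moment suffices. No exponent $\kappa<1$ does (Proposition 6).
- With a kernel whose space is dense, all the transformations have the same asymptotic covariance. Under independent censoring it is at most that of every DLP estimator (Corollary 5).

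The main tool is a bound on the relative errors of all $n$ weights, each up to its own exit time, that does not grow with $n$ (Lemma 1). We know of no earlier bound of this kind for a nonparametric censoring model with continuous covariates.

Several ingredients come from elsewhere. Satten, Datta and Robins (2001) build censoring weights from least squares fits on the risk sets. Ridge weights with a fixed penalty are analysed by Hirshberg, Maleki and Zubizarreta (2019) for missing outcomes, and by Pham et al. (2023) for survival in discrete time. In those two papers the regularity is placed on the outcome. The gain in precision from undersmoothed weights is also known; see Ertefaie, Hejazi and van der Laan (2023). Lemma A.3 uses the orthogonality of sequential ridge residuals, which underlies the identity of Zhdanov and Kalnishkan (2013).

Section 2 defines the estimator, and section 3 studies the weights and the empirical means of synthetic data. Sections 4 and 5 give consistency and asymptotic normality. Section 6 contains examples and the counterexample, and section 7 concludes. All proofs are in the appendix.

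## 2 Model and estimator

The covariate takes values in a measurable space $\mathcal X$.

**Assumption 1** *There are $\tau\in(0,\infty]$, a non-atomic measure $\Lambda$ on $[0,\tau)$ that is finite on compact sets, and a measurable function $\lambda$ with $0<\underline\lambda\le\lambda\le\overline\lambda<\infty$, such that $0<Y<\tau$ almost surely and*

$$\mathbb P(C>t\mid X,Y)=\bar G(t\mid X):=\exp\Big\{-\int_0^t\lambda(s,X)\,\Lambda(ds)\Big\},\qquad t<\tau .$$

Both $\Lambda$ and $\lambda$ are unknown. The total mass of $\Lambda$ may be infinite, so $\bar G(Y\mid X)$ need not be bounded away from zero. The law of $Y$ may have atoms.

Fix a measurable positive semidefinite kernel $K$ on $\mathcal X$. Let $(\mathcal H,\|\cdot\|)$ be its reproducing kernel Hilbert space, and put $K_x=K(x,\cdot)$.

**Assumption 2** *i) There are $A,\nu\ge0$ such that, for each $\varepsilon\in(0,1]$, $\mathcal X$ can be split into at most $A\varepsilon^{-\nu}$ sets on each of which $\|K_x-K_{x'}\|\le\varepsilon$.*

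*ii) For each $t$, $\lambda(t,\cdot)$ is the sum of a constant and a function $h_t\in\mathcal H$, and $\sup_t\|h_t\|<\infty$.*

By i), the kernel is bounded and $\mathcal H$ is separable. Put $\sigma^2=1+\sup_{x,x'}\|K_x-K_{x'}\|^2$.

Let $\mathcal R(t)=\{j:T_j\ge t\}$ be the risk set and $m(t)$ its size. If $i\in\mathcal R(t)$ and $m(t)\ge2$, let $(a_{ij}(t))_{j\in\mathcal R(t)\setminus\{i\}}$ be the unique solution of

$$\sigma_i^2(t)=\min\Big\{\Big\|K_{X_i}-\sum_ja_jK_{X_j}\Big\|^2+\sum_ja_j^2\;:\;\sum_ja_j=1\Big\}.\tag{2.1}$$

These are the coefficients of leave-one-out kernel ridge regression on the risk set, with a free intercept and penalty one. All other $a_{ij}(t)$ are zero. We set $\sigma_i(t)=\sigma$ if $\mathcal R(t)=\{i\}$, and $\sigma_i(t)=0$ if $i\notin\mathcal R(t)$.

For $\alpha\in\mathbb R$, define

$$w_i(t)=\prod_{j:\ \delta_j=0,\ T_j<t}\{1+a_{ij}(T_j)\},\qquad t\le T_i,$$

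$$\hat Y^*_{i,\alpha}=(1+\alpha)\int_0^{T_i}w_i(t)\,dt-\alpha\,\delta_iT_i\,w_i(T_i),\tag{2.2}$$

$$\hat\theta_\alpha\in\arg\min_{\theta\in\Theta}\ \sum_{i=1}^n\{\hat Y^*_{i,\alpha}-f(\theta,X_i)\}^2 ,$$

where the minimizer is chosen measurably. Nothing in this construction is tuned to $n$.

Replacing $w_i(t)$ in (2.2) by $1/\bar G(t\mid X_i)$ gives the ideal response $Y^*_{i,\alpha}$, which satisfies $E[Y^*_\alpha\mid X,Y]=Y$. The values $\alpha=-1$ and $\alpha=0$ correspond to KSV and to Leurgans.

If $K\equiv0$, then $a_{ij}(t)=1/(m(t)-1)$. In this case $w_i(t)=1/(1-\hat G(t-))$, where $\hat G$ is the Kaplan–Meier estimator of the censoring law, and $\hat\theta_\alpha$ is exactly the estimator of DLP.

## 3 Product-limit weights for synthetic data

Put

$$L_i(t)=w_i(t)\bar G(t\mid X_i),\qquad \Delta_i=\sup_{t\le T_i}|L_i(t)-1| .$$

**Lemma 1** *Let Assumptions 1 and 2 hold and let $q>\max(4,\nu+2)$. Then, for every $n$,*

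$$E\sum_{i=1}^n\log^q(1+\Delta_i)\le c_0 ,$$

*where $c_0$ depends only on $q,A,\nu,\sigma,\underline\lambda,\overline\lambda$ and $\sup_t\|h_t\|$.*

The sum is not divided by $n$. Hence $\max_i\Delta_i=O_P(1)$, and only $O_P(1)$ individuals ever have a relative error above a given $\varepsilon>0$. For $K\equiv0$, the first conclusion is the classical bound in probability for the Kaplan–Meier ratio (see Zhou, 1992).

We turn to empirical means. Write

$$R_i(t)=\mathbf 1_{\{T_i\ge t\}},\qquad N_i(t)=\mathbf 1_{\{T_i\le t,\,\delta_i=0\}},\qquad M_i(t)=N_i(t)-\int_0^tR_i(s)\lambda(s,X_i)\Lambda(ds).$$

We drop the index for a generic observation. Given a function $g$ on $\mathcal X$, let

$$\mu(t,x)=E[Y\mid Y\ge t,X=x],\qquad \bar u(t,x)=g(x)\,\frac{\mu(t,x)-(1+\alpha)t}{\bar G(t\mid x)} .$$

Let $\pi(t,\cdot)$ be the orthogonal projection of $\bar u(t,\cdot)$ on the closure of $\mathbb R+\mathcal H$ in $L^2(\mathbb P(X\in\cdot\,,T\ge t))$, taken componentwise if $g$ is a vector. Under the moment condition of Lemma 2, it is defined for $\Lambda$-almost every $t$. A jointly measurable version is obtained as a limit of finite-dimensional projections.

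We use one of the following two conditions.

**(E)** There is a positive trace-class operator $D$ on $\mathcal H$ such that $\langle h_t,h\rangle^2\le\langle h,Dh\rangle$ for all $t$ and all $h\in\mathcal H$.

**(L$_\kappa$)** $\displaystyle E\Big[\frac{|g(X)|^2Y^2}{\bar G(Y\mid X)}\log^\kappa\frac{e}{\bar G(Y\mid X)}\Big]<\infty .$

Condition (E) holds whenever the $h_t$ span a finite-dimensional space, which need not be known. It therefore covers proportional hazards $\lambda(t,x)=\lambda(x)$ with a nonparametric risk function, and in particular independent censoring.

**Lemma 2** *Let Assumptions 1 and 2 hold, and let $E[|g(X)|^2(Y^*_\alpha-Y)^2]<\infty$. Assume either (E), or (L$_\kappa$) for some $\kappa>1$. Then*

$$\frac1n\sum_{i=1}^ng(X_i)(\hat Y^*_{i,\alpha}-Y^*_{i,\alpha})=\frac1n\sum_{i=1}^n\int\pi(t,X_i)\,dM_i(t)+o_P(n^{-1/2}).$$

## 4 Consistency

**Assumption 3** *The set $\Theta$ is compact, the measurable function $f$ is continuous in $\theta$, and $E[Y^2+\sup_\theta f(\theta,X)^2]<\infty$. The point $\theta_0$ is the only $\theta\in\Theta$ with $E[Y\mid X]=f(\theta,X)$ almost surely.*

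No second moment of the synthetic responses is needed at this stage.

**Theorem 3** *Under Assumptions 1 to 3, $\hat\theta_\alpha\to\theta_0$ in probability, for every $\alpha\in\mathbb R$.*

## 5 Asymptotic normality

From now on $g=\nabla_\theta f(\theta_0,\cdot)$, and $z^{\otimes2}=zz'$.

**Assumption 4** *i) On a closed ball in $\Theta$ centred at $\theta_0$, with positive radius, $f(\cdot,x)$ is twice continuously differentiable, and its first two derivatives are bounded by a square integrable function of $x$. The matrix $\Omega=E[g(X)^{\otimes2}]$ is invertible.*

*ii) $E\big[|g(X)|^2\{Y^*_\alpha-f(\theta_0,X)\}^2\big]<\infty$.*

Part ii) says that least squares on the ideal responses has a score with finite variance. It is imposed only for the value of $\alpha$ in use.

**Theorem 4** *Let $\alpha\in\mathbb R$ and let Assumptions 1 to 4 hold. Assume either (E), or (L$_\kappa$) for some $\kappa>1$. Then*

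$$\hat\theta_\alpha-\theta_0=\Omega^{-1}\frac1n\sum_{i=1}^n\psi_i+o_P(n^{-1/2}),\tag{5.1}$$

*where the vectors*

$$\psi_i=g(X_i)\{Y^*_{i,\alpha}-f(\theta_0,X_i)\}+\int\pi(t,X_i)\,dM_i(t)$$

*are i.i.d., centred and square integrable.*

**Corollary 5** *Under the assumptions of Theorem 4, $\sqrt n(\hat\theta_\alpha-\theta_0)\Longrightarrow\mathcal N(0,\Omega^{-1}\Sigma_{\alpha,K}\Omega^{-1})$, where*

$$\Sigma_{\alpha,K}=\Sigma_*+\int E\big[R(t)\{\bar u(t,X)-\pi(t,X)\}^{\otimes2}\lambda(t,X)\big]\Lambda(dt),\tag{5.2}$$

$$\Sigma_*=E\Big[g(X)^{\otimes2}\Big(\{Y-f(\theta_0,X)\}^2+\int_0^T\frac{\{Y-\mu(t,X)\}^2}{\bar G(t\mid X)^2}\lambda(t,X)\Lambda(dt)\Big)\Big].$$

*If $\mathbb R+\mathcal H$ is dense in $L^2(\mathbb P_X)$, then $\Sigma_{\alpha,K}=\Sigma_*$, which does not depend on $\alpha$.*

The matrix $\Sigma_*$ is the one attained by the augmented transformation of Rubin and van der Laan (2007) when the conditional laws of $Y$ and $C$ are both known. Confidence intervals can be obtained by subsampling (Politis and Romano, 1994), which requires only the convergence in distribution just stated.

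We now compare with Theorem 4 of DLP. As in their proofs, we take $T>0$. Suppose their assumptions hold, except for (1.1), with $C$ independent of $(X,Y)$ and with distribution function $G$. Take $\lambda\equiv1$, $\Lambda([0,t])=-\log(1-G(t))$ and $h_t=0$. Then Assumptions 1, 2 ii), 3 and 4 and condition (E) hold for every kernel.

With $K\equiv0$, (5.1) is their representation in martingale form, now free of (1.1) and valid for unbounded derivatives of $f$. To see that (1.1) is a real restriction, take $Y$ standard exponential and $1-G(t)=\min\{1,(1+t)^4e^{-t}\}$. The synthetic responses then have second moments, but (1.1) fails.

Next take a kernel satisfying Assumption 2 i) whose space is dense; section 6 gives examples. The covariance is then $\Omega^{-1}\Sigma_*\Omega^{-1}$. By (5.2), the covariance of the DLP estimator exceeds it by a positive semidefinite matrix. This matrix is zero only if $g(X)\{\mu(t,X)-(1+\alpha)t\}$ is almost surely constant on $\{T\ge t\}$ for $\Lambda$-almost every $t$.

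For $\alpha=-1$, DLP assume only that $Y$ and $C$ are independent and that $\mathbb P(Y\le C\mid X,Y)=\mathbb P(Y\le C\mid Y)$. This case is also covered when $K\equiv0$, with

$$\pi(t)=E[g(X)Y\mid Y\ge t]/(1-G(t)).$$

Indeed, $(\delta X,T,\delta)$ then has the same law as when $C$ is independent of $(X,Y)$, and the sums in Lemma 2 and in (A.6) below depend on the data only through these variables. The rest of the proof of (5.1) uses only moments of $Y^*_{-1}$ given $X$, which are also unchanged.

## 6 Examples and a counterexample

Assumption 2 i) holds on $\mathcal X=[0,1]^d$ whenever $x\mapsto K_x$ is Hölder continuous. This is the case for the two kernels below. Both spaces are dense in $L^2(\mathbb P_X)$ for every law $\mathbb P_X$, discrete or not, because they contain the algebraic or the trigonometric polynomials. Covariates in $\mathbb R^d$ can first be mapped injectively into the cube, the conditions on $\lambda$ being read in the new coordinates.

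*Additive log-hazards in any dimension.* Let $K(x,x')=\prod_{l=1}^d(1+x_l\wedge x_l')$. Then $\mathcal H$ is the tensor product of $d$ first-order Sobolev spaces. Assumption 2 ii) holds for

$$\lambda(t,x)=\exp\sum_{l=1}^d\phi_l(t,x_l),$$

where the unknown $\phi_l$ are bounded and Lipschitz in $x_l$, uniformly in $t$. If they do not depend on $t$, then (E) holds.

*Hölder hazards.* Let $s>d/2$ and

$$K(x,x')=\sum_{z\in\mathbb Z^d}(1+|z|)^{-2s}\cos\{\pi z'(x-x')\}.$$

Then $\mathcal H$ consists of the restrictions to the cube of the 2-periodic Sobolev functions of order $s$. A Hölder ball of order $\beta$ extends to a bounded set of periodic Sobolev functions of any order below $\beta$. So Assumption 2 ii) holds if the $\lambda(t,\cdot)$ stay in such a ball with $\beta>s$. Condition (E) holds if $\lambda$ does not depend on $t$. It also holds if $\beta>s+d/2$, since a Sobolev embedding that loses more than $d/2$ derivatives is Hilbert–Schmidt. The order $d/2$ is familiar from missing data problems (Robins et al., 2009), and we claim nothing new about it.

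The last result shows that the alternative in Theorem 4 cannot be dropped, and that the exponent $1$ in (L$_\kappa$) is critical.

**Proposition 6** *For each $\kappa\in[0,1)$ there are a model and a kernel satisfying Assumptions 1 to 4 with $\alpha=-1$, and satisfying (L$_\kappa$), for which $\sqrt n\,|\hat\theta_{-1}-\theta_0|\to\infty$ in probability along a subsequence.*

## 7 Conclusion

With one leave-one-out ridge fit per risk set, the synthetic data method extends to covariate-dependent censoring under Assumptions 1 and 2, and it still estimates the untruncated regression function. Under (E), estimating the censoring law requires no moment beyond the one needed when that law is known. In general a logarithmic factor is needed.

The results have limits. Bounded hazard ratios exclude censoring laws whose support varies with $x$. Proposition 6 concerns the estimators defined here, not all estimators, and the case $\kappa=1$ is open. As in uncensored regression, unweighted least squares need not be efficient under heteroscedasticity. The weights can be negative in finite samples, and we have not studied their numerical behaviour.

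## A Appendix

We omit the index $\alpha$ and write $\lambda_i(t)=\lambda(t,X_i)$. The symbol $\lesssim$ hides constants that do not depend on $n$, $i$ or $t$. In the proof of Lemma 1 they depend only on the quantities listed there.

Let $\mathcal F_t$ be generated by all the pairs $(X_j,Y_j)$ and by the $N_j$ up to time $t$. By Assumption 1, the $M_j$ are orthogonal square integrable $\mathcal F_t$-martingales with $d\langle M_j\rangle=R_j\lambda_jd\Lambda$. Almost surely, the observed censoring times differ from one another and from all the $Y_j$. The processes $R_i,a_{ij},\sigma_i,w_i$ are predictable.

We use two standard inequalities for a local martingale $Z$ starting at zero. The Burkholder–Davis–Gundy inequality gives $E\sup|Z|^q\lesssim E[Z]_\infty^{q/2}$ for $q\ge1$ (Kallenberg, 2002, Theorem 26.12). Lenglart's inequality gives $\mathbb P(\sup|Z|>x)\le y/x^2+\mathbb P(\langle Z\rangle_\infty>y)$ when $Z$ is locally square integrable (Andersen et al., 1993, section II.5).

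Put

$$c_{ij}=R_i\mathbf 1_{\{i=j\}}-a_{ij},\qquad b_i=\sum_jc_{ij}\lambda_j,\qquad s_i=\sigma_i(T_i).$$

If $m(t)\ge2$, then $\sum_jc_{ij}=0$ and $b_i=\langle h_t,\sum_jc_{ij}K_{X_j}\rangle$. If $m(t)=1$, then $b_i=R_i\lambda_i$. The constraint set in (2.1) shrinks as $t$ grows. Therefore

$$\sum_ja_{ij}^2\le\sigma_i^2,\qquad |b_i|\lesssim\sigma_i,\qquad \sigma_i(t)\le s_i\le\sigma .\tag{A.1}$$

**Proof of Lemma 1.** *Step 1: a deterministic bound.* Fix $\varepsilon\in(0,1]$ and a partition as in Assumption 2 i). Suppose that at least $\varepsilon^{-2}$ other individuals in the same set as $X_i$ are at risk at $T_i$. Giving them equal coefficients in (2.1) shows that $s_i^2\le2\varepsilon^2$. In each set, at most $\lceil\varepsilon^{-2}\rceil$ individuals lack this property. Hence

$$\#\{i:s_i>\sqrt2\,\varepsilon\}\le2A\varepsilon^{-\nu-2}.$$

Since $s_i\le\sigma$ and $q>\nu+2$, integration gives

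$$\sum_is_i^q\lesssim1 .\tag{A.2}$$

*Step 2: the drift.* Let $B_i(t)=\int_0^t\sigma_i\,d\Lambda$, and let $B_i$ be its terminal value. This variable has all moments, because $\int R_i\lambda_id\Lambda$ is stochastically smaller than a standard exponential variable. For $r\ge2$, the compensator formula for $N_i$ gives

$$EB_i^r=rE\int B_i(t)^{r-1}\sigma_i(t)\Lambda(dt)\le\frac r{\underline\lambda}E\int B_i(t)^{r-1}\sigma_i(t)\,dN_i(t)\le\frac r{\underline\lambda}E[B_i^{r-1}s_i].$$

By Hölder's inequality,

$$EB_i^r\le(r/\underline\lambda)^rEs_i^r .\tag{A.3}$$

*Step 3: the noise.* Let $Z_i(t)=\sum_j\int_0^ta_{ij}dM_j$. Its quadratic variation is $V_i(t)=\sum_j\int_0^ta_{ij}^2dN_j$, with terminal value $V_i\le n\sigma^2$. By (A.1), $\langle Z_i\rangle_\infty\le\overline\lambda s_iB_i$, and the jumps of $V_i(\cdot)$ are at most $s_i^2$.

For $r\ge2$ and $x,y\ge0$ we have $(y+x)^r-y^r\lesssim xy^{r-1}+x^r$. Sum this over the jumps of $V_i(\cdot)$. The sum of their $r$-th powers is at most $s_i^2V_i^{r-1}$. Compensating the other sum gives

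$$EV_i^r\lesssim E\int V_i(t-)^{r-1}d\langle Z_i\rangle+E[s_i^2V_i^{r-1}]\lesssim E\big[V_i^{r-1}(s_iB_i+s_i^2)\big].$$

Hölder's inequality and (A.3) yield $EV_i^r\lesssim Es_i^{2r}$. Taking $r=q/2$ and $r=q$, and using the Burkholder–Davis–Gundy inequality, we obtain

$$E\sup_t|Z_i(t)|^q+EV_i^q\lesssim Es_i^q .\tag{A.4}$$

*Step 4: the product.* For $t\le T_i$, write $x_j=a_{ij}(T_j)$. Then

$$L_i(t)=\exp\Big\{Z_i(t-)-\int_0^tb_i\,d\Lambda\Big\}\prod_{j:\ \delta_j=0,\ T_j<t}(1+x_j)e^{-x_j}.$$

On $[-\sigma,\sigma]$ we have $|(1+x)e^{-x}-1|\lesssim x^2$. Also, $|\prod y_l-1|\le\prod(1+|y_l-1|)-1$ for real numbers $y_l$ of any sign, and $1+|e^z-1|\le e^{|z|}$. It follows that

$$\log(1+\Delta_i)\lesssim\sup_t|Z_i(t)|+B_i+V_i .$$

Now apply (A.3) and (A.4), sum over $i$, and use (A.2). ∎

**Lemma A.1** *Let Assumptions 1 and 2 hold. If $\xi_i\ge0$ are i.i.d. and integrable, with any dependence on the data, then*

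$$\frac1n\sum_i\xi_i(\Delta_i+s_i)^r=o_P(1),\qquad r=1,2.\tag{A.5}$$

*If $\varphi\ge0$ and $E[\varphi(X)Y]<\infty$, then*

$$\frac1n\sum_i\varphi(X_i)|\hat Y_i^*-Y_i^*|=o_P(1).\tag{A.6}$$

**Proof.** We have $\Delta_i\le(1+\max_j\Delta_j)\log(1+\Delta_i)$. So Lemma 1 and (A.2) give $\sum_i(\Delta_i+s_i)^q=O_P(1)$. For each $\varepsilon>0$ there is $c_\varepsilon$ with $x^r\le\varepsilon+c_\varepsilon x^q$ for $x\ge0$. The left side of (A.5) is thus at most

$$\frac\varepsilon n\sum_i\xi_i+\frac{\max_i\xi_i}n\,O_P(1).$$

Integrability gives $\max_i\xi_i=o_P(n)$, which proves (A.5).

Next, $|\hat Y_i^*-Y_i^*|\le\Delta_i\bar Y_i$, where $\bar Y_i=|1+\alpha|Y^*_{i,0}+|\alpha|Y^*_{i,-1}$. Since $E[\bar Y\mid X,Y]=(|1+\alpha|+|\alpha|)Y$, we may take $\xi_i=\varphi(X_i)\bar Y_i$. ∎

For Lemma 2 it suffices to consider a real function $g$. Define

$$u_i(t)=g(X_i)\frac{Y_i-(1+\alpha)t}{\bar G(t\mid X_i)}R_i(t),\qquad v_i(t)=u_i(t)-R_i(t)\pi(t,X_i),\qquad \zeta(t)^2=Eu_1(t)^2 .$$

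These processes are predictable, because the $Y_i$ are $\mathcal F_0$-measurable. If $\zeta(t)<\infty$, conditional independence gives $E[u_i(t)\mid X_i,R_i(t)]=R_i(t)\bar u(t,X_i)$. The definition of $\pi$ then implies

$$Ev_i(t)=0,\qquad E[v_i(t)K_{X_i}]=0,\qquad Ev_i(t)^2\le\zeta(t)^2 .\tag{A.7}$$

Below, $u,v,b$ denote vectors indexed by $\mathcal R(t)$, and $|\cdot|$ is the Euclidean norm.

**Lemma A.2** *Let Assumptions 1 and 2 hold. For each $t$ there is a symmetric matrix $Q=Q(t)$, indexed by $\mathcal R(t)$, such that $0\le Q\le I$ and $c_{ij}=(1+\sigma_i^2)Q_{ij}$. Moreover:*

*i) $|b(t)|\lesssim1$, and $E|b(t)|^2\to0$ for each $t$;*

*ii) if $\zeta(t)<\infty$, then $n^{-1}E|Qu-v|^2$ is at most $4\zeta(t)^2$ and tends to zero.*

**Proof.** If $m=m(t)=1$, take $Q=(1+\sigma^2)^{-1}$. Suppose $m\ge2$. Let $\bar K_n$ be the average of the $K_{X_j}$ over the risk set, and put

$$\Phi y=\sum_{j\in\mathcal R(t)}y_j(K_{X_j}-\bar K_n),\qquad S=\Phi\Phi^*,\qquad P=I-\mathbf 1\mathbf 1'/m,\qquad Q=(I+\Phi^*\Phi)^{-1}P .$$

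Since $\Phi\mathbf 1=0$, the matrices $P$ and $\Phi^*\Phi$ commute. So $Q$ is symmetric and $0\le Q\le I$.

By (2.1), the vector $(c_{ij})_j$ minimizes $y'(I+\Phi^*\Phi)y$ subject to $\mathbf 1'y=0$ and $y_i=1$. The minimum is $1+\sigma_i^2$. The Lagrange equation reads $(I+\Phi^*\Phi)y=\gamma Pe_i$, where $e_i$ is the $i$-th unit vector. Multiplying by $y'$ gives $\gamma=1+\sigma_i^2$. This proves the formula for $c_{ij}$.

Fix $t$ with $\mathbb P(T\ge t)>0$; otherwise there is nothing more to prove. Then $m\to\infty$ almost surely. Let

$$\bar K=E[K_X\mid T\ge t],\qquad \Gamma=E[R(t)(K_X-\bar K)\otimes(K_X-\bar K)],$$

and let $\mathcal H_0$ be the closure of the range of $\Gamma$. Almost surely, $K_{X_j}-\bar K\in\mathcal H_0$ for $j\in\mathcal R(t)$, and $S/n\to\Gamma$ in operator norm. For $h\in\mathcal H$,

$$(I+S)^{-1}\Gamma h=(I+S)^{-1}(\Gamma-S/n)h+n^{-1}(I+S)^{-1}Sh\to0 .$$

The operators $(I+S)^{-1}$ are contractions. Hence, almost surely,

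$$(I+S)^{-1}\to0\quad\text{uniformly on compact subsets of }\mathcal H_0 .\tag{A.8}$$

Let $\phi$ be a constant plus some $h\in\mathcal H$, and identify $\phi$ with the vector $(\phi(X_j))_j$. Let $h^0$ be the projection of $h$ on $\mathcal H_0$. Then $P\phi=\Phi^*h^0$, so $Q\phi=\Phi^*(I+S)^{-1}h^0$ and

$$|Q\phi|^2\le\langle h^0,(I+S)^{-1}h^0\rangle\le\|h\|^2 .\tag{A.9}$$

Take $\phi=\lambda(t,\cdot)$. We have $|b|\le(1+\sigma^2)|Q\phi|$ when $m\ge2$, and $|b|\le\overline\lambda$ when $m=1$. So i) follows from (A.8), (A.9) and bounded convergence.

For ii), note first that $|Qu-v|^2\le2|u|^2+2|v|^2$. This gives the bound. It also shows that $n^{-1}|Qu-v|^2$ is uniformly integrable, so convergence in probability is enough. Write

$$Qu-v=Q\pi-(I-Q)v .$$

By (A.9), $|Q\pi|\le|\pi-\phi|+\|h\|$. We can choose $\phi\in\mathbb R+\mathcal H$ so that $n^{-1}E|\pi-\phi|^2=E[R(t)(\pi-\phi)^2(X)]$ is arbitrarily small. Hence $|Q\pi|^2=o_P(n)$.

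Since $P-Q=\Phi^*(I+S)^{-1}\Phi$, we also have

$$|(I-Q)v|^2\le v'(I-Q)v=\frac1m\Big(\sum_jv_j\Big)^2+\langle\Phi v,(I+S)^{-1}\Phi v\rangle .$$

The first term is $O_P(1)$ by (A.7). For the second, write

$$\Phi v=\sum_jv_j(K_{X_j}-\bar K)-(\bar K_n-\bar K)\sum_jv_j .$$

The last product is $o_P(\sqrt n)$. By (A.7), the first sum consists of $n$ i.i.d. centred square integrable elements of $\mathcal H_0$. By the central limit theorem in Hilbert space, $n^{-1/2}\Phi v$ is tight in $\mathcal H_0$. Now (A.8) shows that the second term is $o_P(n)$. ∎

**Lemma A.3** *Under Assumptions 1 and 2 and condition (E), $\sup_n\int E|b(t)|^2\Lambda(dt)<\infty$.*

**Proof.** The compensator formula gives

$$\underline\lambda\,E\int|b|^2d\Lambda\le E\sum_{j:\,\delta_j=0}b_j(T_j)^2 .$$

At most one index $j$ has $m(T_j)=1$, and it contributes at most $\overline\lambda{}^2$.

For $y\in\mathbb R^n$, put $Jy=(y,\sum_ly_lK_{X_l})\in\mathbb R^n\times\mathcal H$. For each remaining censored $j$, let $\rho_j=J(c_{jl}(T_j))_l$. Its squared norm is $1+s_j^2\le1+\sigma^2$.

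The first-order condition in (2.1) says that $\rho_j$ is orthogonal to $Jy$ for every $y$ with sum zero supported on $\mathcal R(T_j)\setminus\{j\}$. If $T_{j'}>T_j$, then $\rho_{j'}$ is of this form. So the $\rho_j$ are pairwise orthogonal.

Extend $D$ by zero on $\mathbb R^n$. Since $b_j(T_j)=\langle(0,h_{T_j}),\rho_j\rangle$, condition (E) yields

$$\sum_jb_j(T_j)^2\le\sum_j\langle\rho_j,D\rho_j\rangle\le(1+\sigma^2)\operatorname{tr}D ,$$

where the sums run over these remaining indices. ∎

**Proof of Lemma 2.** *Step 1: an exact decomposition.* For $t\le Y_i$, put $W_i(t)=w_i(t)R_i(t)$, with the value zero after $T_i$. Then

$$\hat Y_i^*=(1+\alpha)\int_0^{Y_i}W_i(t)\,dt-\alpha Y_iW_i(Y_i),\qquad W_i(t)=1-\int_{[0,t)}w_i\sum_jc_{ij}\,dN_j .$$

The second identity is checked jump by jump. The censoring of $j\ne i$ adds $w_ia_{ij}$, and the censoring of $i$ removes $w_i$. Fubini's theorem gives

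$$g(X_i)(\hat Y_i^*-Y_i)=-\int u_iL_i\sum_jc_{ij}\,dN_j .$$

Put $\eta_j=\sum_iu_iL_ic_{ij}$ and $\mathcal B_n=\int\sum_iu_iL_ib_i\,d\Lambda$. Summing over $i$, we get

$$\sum_ig(X_i)(\hat Y_i^*-Y_i)=-\sum_j\int\eta_j\,dM_j-\mathcal B_n .\tag{A.10}$$

In the same way, $R_i(t)/\bar G(t\mid X_i)=1-\int_{[0,t)}dM_i(s)/\bar G(s\mid X_i)$ for $t\le Y_i$. Therefore

$$g(X_i)(Y_i^*-Y_i)=-\int u_i\,dM_i .\tag{A.11}$$

Apply the martingale isometry to (A.11), conditionally on $(X_i,Y_i)$. The moment assumption then gives $\int\zeta^2d\Lambda<\infty$. So the variables $U_i=\int u_i^2d\Lambda$ are i.i.d. and integrable.

*Step 2: the martingale.* By Lemma A.2, $\eta=Q\tilde u$, where $\tilde u_i=(1+\sigma_i^2)L_iu_i$. Also $|\tilde u_i-u_i|\lesssim(\Delta_i+s_i)|u_i|$. Hence

$$\int|\eta-v|^2d\Lambda\lesssim\sum_i(\Delta_i+s_i)^2U_i+\int|Qu-v|^2d\Lambda .$$

The sum is $o_P(n)$ by (A.5). The last integral has expectation $o(n)$, by Lemma A.2 ii) and dominated convergence. Lenglart's inequality gives

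$$\sum_j\int\eta_j\,dM_j=\sum_j\int v_j\,dM_j+o_P(\sqrt n).\tag{A.12}$$

Neither (E) nor (L$_\kappa$) has been used so far.

*Step 3: the drift.* Let $\bar b_n(t)=(E|b(t)|^2)^{1/2}$. Then

$$|\mathcal B_n|\le(1+\max_i\Delta_i)\int|u||b|\,d\Lambda,\qquad E\int|u||b|\,d\Lambda\le\sqrt n\int\zeta\,\bar b_n\,d\Lambda .$$

By Lemma 1, it remains to show that $\int\zeta\bar b_nd\Lambda\to0$. By Lemma A.2 i), the functions $\bar b_n$ are uniformly bounded and tend to zero pointwise.

Assume (E). For $t_0<\tau$, the integral over $[0,t_0]$ tends to zero by dominated convergence. By the Cauchy–Schwarz inequality and Lemma A.3, the rest is $\lesssim(\int_{t_0}^\tau\zeta^2d\Lambda)^{1/2}$. This tends to zero as $t_0\uparrow\tau$.

Assume instead (L$_\kappa$) with $\kappa>1$. Put $\ell(t)=1+\Lambda([0,t])$. For $t\le Y$ we have $|Y-(1+\alpha)t|\lesssim Y$ and $\ell(t)\lesssim\log(e/\bar G(Y\mid X))$. Moreover,

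$$\int_0^Y\frac{\Lambda(dt)}{\bar G(t\mid X)}\le\frac1{\underline\lambda\,\bar G(Y\mid X)} .$$

Thus $\int\zeta^2\ell^\kappa d\Lambda<\infty$. Since $\int\ell^{-\kappa}d\Lambda\le1/(\kappa-1)$, the Cauchy–Schwarz inequality gives $\int\zeta\,d\Lambda<\infty$. Dominated convergence applies again.

In both cases $\mathcal B_n=o_P(\sqrt n)$. Subtract the sum of (A.11) from (A.10), and use (A.12) with $u_j-v_j=R_j\pi(\cdot,X_j)$. ∎

**Proof of Theorem 3.** The estimator minimizes

$$\frac1n\sum_i\{f(\theta,X_i)^2-2\hat Y_i^*f(\theta,X_i)\}.$$

By (A.6) with $\varphi=\sup_\theta|f(\theta,\cdot)|$, replacing $\hat Y_i^*$ by $Y_i^*$ changes this criterion by $o_P(1)$, uniformly in $\theta$. The new summands are i.i.d., continuous in $\theta$, and have an integrable envelope. Their mean therefore converges, uniformly on the compact set $\Theta$, to

$$E\{f(\theta,X)-f(\theta_0,X)\}^2-Ef(\theta_0,X)^2 .$$

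This function is continuous and has $\theta_0$ as its only minimizer, which gives consistency. ∎

**Proof of Theorem 4.** Since $E[Y^*\mid X,Y]=Y$, Assumption 4 ii) implies that $g(X)\{Y-f(\theta_0,X)\}$ and $g(X)(Y^*-Y)$ are both square integrable. In particular, Lemma 2 applies. Let

$$\Psi_n(\theta)=\frac1n\sum_i\{\hat Y_i^*-f(\theta,X_i)\}\nabla_\theta f(\theta,X_i).$$

Then $\Psi_n(\theta_0)=n^{-1}\sum_i\psi_i+o_P(n^{-1/2})$. By (A.11),

$$\psi_i=g(X_i)\{Y_i-f(\theta_0,X_i)\}-\int v_i\,dM_i ,\tag{A.13}$$

which is centred and square integrable. Next,

$$-\nabla_\theta\Psi_n(\theta)=\frac1n\sum_i\Big[\nabla_\theta f(\theta,X_i)^{\otimes2}-\{\hat Y_i^*-f(\theta,X_i)\}\nabla_\theta^2f(\theta,X_i)\Big].$$

Use (A.6), with $\varphi$ the envelope in Assumption 4 i), and then the uniform law of large numbers. On the ball of that assumption, this matrix converges uniformly in probability to a continuous function equal to $\Omega$ at $\theta_0$.

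By Theorem 3, $\Psi_n(\hat\theta)=0$ with probability tending to one. Integrating the derivative along the segment from $\theta_0$ to $\hat\theta$ gives $\Psi_n(\theta_0)=\{\Omega+o_P(1)\}(\hat\theta-\theta_0)$. This proves (5.1). ∎

**Proof of Corollary 5.** The first term in (A.13) is $\mathcal F_0$-measurable, so it is uncorrelated with the second. The second has covariance $\int E[v_i^{\otimes2}\lambda_i]d\Lambda$. Decompose

$$v_i=(u_i-R_i\bar u)+R_i(\bar u-\pi).$$

The first part equals $g(X_i)\{Y_i-\mu(t,X_i)\}R_i/\bar G(t\mid X_i)$ and is centred given $(X_i,R_i)$. The second part and $\lambda_i$ are functions of $(X_i,R_i)$. The cross terms vanish, which gives (5.2).

The measure $\mathbb P(X\in\cdot\,,T\ge t)$ is at most $\mathbb P_X$. So a space that is dense in $L^2(\mathbb P_X)$ is also dense for this measure, and then $\pi=\bar u$. ∎

**Proof of Proposition 6.** *The model.* Let $\mathcal X=\{0,1,2,\dots\}$. Take $K(x,x)=x^{-2}$ for $x\ge1$, and $K(x,x')=0$ in all other cases. Let $\Lambda$ be Lebesgue measure on $[0,\infty)$, and put

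$$\lambda(t,0)=1,\qquad \lambda(t,x)=1+x^{-1}\mathbf 1_{\{x\le t<x+1\}}\quad(x\ge1).$$

Assumption 2 holds with $\nu=1$ and $\|h_t\|\le1$. Also $e^{-t-1}\le\bar G(t\mid x)\le e^{-t}$.

Put $\varepsilon=(1-\kappa)/4$, $k_1=10$ and $k_{r+1}=n_r=\lceil e^{5k_r}\rceil$. For each $r$, write $k=k_r$, $n=n_r$ and $\gamma=n^{1/2}k^{\varepsilon-3}$. For integers $x$ in the block $[k,2k)$, set

$$\mathbb P(X=x)=k^2e^x/n,\qquad Y=x+1\ \text{ on }\{X=x\},\qquad g(x)=\gamma e^{-x}.$$

The remaining mass, which is at least $1/2$, is put at $X=0$. There $Y$ is standard exponential. Let $g=0$ outside the blocks. Finally, take $f(\theta,x)=E[Y\mid X=x]+\theta g(x)$, with $\Theta=[-1,1]$ and $\theta_0=0$.

Block $r$ contributes $\lesssim k_r^{\kappa-1+2\varepsilon}=k_r^{-2\varepsilon}$ to the expectation in (L$_\kappa$). Hence (L$_\kappa$) holds, and Assumptions 1 to 4 hold with $\alpha=-1$.

The estimator is the projection on $[-1,1]$ of $\sum_ig(X_i)(\hat Y_i^*-Y_i)/\sum_ig(X_i)^2$. By (A.10) and (A.12), it suffices to show that $\mathcal B_n/\sqrt n\to\infty$ in probability along $n=n_r$.

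*The risk sets.* Let $m_y(t)$ be the number of individuals at risk with covariate $y$. With probability tending to one, the following three statements hold:

- no $X_i$ is $2k$ or more;
- $m_0(2k)\ge e^k/4$;
- $k^2/10\le m_x(t)\le2k^2$ for all integers $x\in[k,2k)$ and all $t\in[x,x+1)$.

The first follows from a union bound. The other two follow from Chebyshev's inequality. Indeed $Em_0(2k)\ge e^k/2$, $Em_x(x)=k^2$ and $Em_x(x+1)\ge e^{-2}k^2$, and there are only $k$ values of $x$. We work on this event.

For $t>2k$, $u(t)=0$. For $t<k$, $b(t)=0$ unless $\lfloor t\rfloor$ lies in an earlier block, which forces $t\le\log k$. By Lemma 1, Lemma A.2 i) and the Cauchy–Schwarz inequality, the times $t<k$ contribute $O_P(\sqrt{n\log k})$ to $\mathcal B_n$.

*The main contribution.* Let $t\in[x,x+1)$ with $k\le x<2k$. Put $\omega_0=1$, $\omega_y=(1+m_y/y^2)^{-1}$ for $y\ge1$, and $W=\sum_y\omega_ym_y\ge m_0$.

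If $\mathbf K$ is the Gram matrix of the risk set, then $\Phi^*\Phi=P\mathbf KP$. So $Qz$ is the unique vector $z^\circ$ with sum zero for which $(I+\mathbf K)z^\circ-z$ is constant. Applying this to the indicator of $\{X_i=x\}$ gives, for $i\in\mathcal R(t)$,

$$b_i=(1+\sigma_i^2)\,\frac{\omega_x}x\Big\{\mathbf 1_{\{X_i=x\}}-\frac{\omega_{X_i}m_x}W\Big\}.\tag{A.14}$$

For individuals at risk, $0\le u_i\lesssim\gamma k$. Moreover $u_i\ge\gamma k$ if $X_i=x$, and $u_i=0$ if $X_i=0$.

Since $\omega_ym_y\le y^2$ for $y\ge1$, the second term of (A.14) contributes $O_P(\gamma k^5e^{-k})$ to $\sum_iu_iL_ib_i$, uniformly in $t$.

For the first term, note that $\omega_x/x\ge1/(6k)$. By Lemma 1, $\max_i\Delta_i=O_P(1)$, and all but $O_P(1)$ individuals have $L_i\ge1/2$ up to their exit times. So this term contributes at least $\gamma\{k^2/20-O_P(1)\}/6$, again uniformly in $t$.

Integrating over $[k,2k)$ and adding the earlier times, we find that with probability tending to one

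$$\mathcal B_n\ge\gamma k^3/200=\sqrt n\,k^\varepsilon/200 .$$

This completes the proof. ∎
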